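\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\ext}{\mathsf{ext}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\Build}{\mathit{Build}}

\title{Threshold Strategies for Resource-Aware\\ Parity Automata and Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
C\^{\i}rstea showed that optimal strategies in resource-aware B\"uchi automata and games on words need only two moves per state. We determine how many moves are needed with $n$ states and parities $1,\ldots,d$. On words, with uncapped resources, the worst case is exactly $\lceil d/2\rceil+1$ for games ($d\ge2$) and exactly $3$ for automata ($d\ge3$). For tree automata, $2n\lceil d/2\rceil$ moves suffice; this is exact for $d\le2$, and tight up to a constant factor for $d\le n$. For tree games of unrestricted arity, no bound in $n$ and $d$ exists. For parity tree automata we also compute minimal initial resources and optimal strategies in polynomial time, with weights in binary. When $d$ is not fixed, this uses a recent algorithm for fixpoints of nonexpansive maps.
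\end{abstract}

\section{Introduction}

This paper asks how complicated an optimal strategy has to be in the \emph{resource-aware} automata and games of C\^{\i}rstea \cite{Cirstea}. In these models, states supply resources and transitions consume them. A transition with several successors divides what is left among them. A strategy is \emph{optimal} if it meets a parity condition on every branch while starting with the least possible amount of resources, called the \emph{extent} of the initial state.

Optimal strategies must keep track of the available resources. The main result of \cite{Cirstea} (Theorem~4.16, and Theorem~6.5 for games) is that, for B\"uchi conditions on words, two moves per state are nevertheless enough. One is played below a threshold and the other from the threshold upwards. Extensions with two moves are sketched there for tree automata and for parity automata. We show that both extensions are false, and we prove the bounds that replace them. The table gives the worst-case number of moves needed at a choice point, for $n$ states and parities in $\{1,\ldots,d\}$ with $d\ge2$.
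\begin{center}
\begin{tabular}{l|c|c}
 & automata & games\\\hline
words, uncapped resources & $2$ if $d=2$; \ $3$ if $d\ge3$ & $\lceil d/2\rceil+1$\\
trees & $2n$ if $d=2$; \ $\Theta(nd)$ if $d\le n$ & no bound in $n,d$
\end{tabular}
\end{center}
The upper bounds are attained by strategies that select a move by comparing the current resources with thresholds. The lower bounds apply to all strategies, whatever their memory. Those for tree automata use at most two successors per transition, whereas the one for tree games uses growing arities.

Our approach to trees rests on one observation. Whenever a nested fixpoint improves on a vector of resource values that no single step can improve, some state acquires the value $0$ (Lemma~\ref{lem:zero}). This can happen only $n$ times. The observation bounds the number of moves, and it also reduces the computation of extents to a qualitative problem. The algorithm in \cite{Cirstea} caps resources at a number $B$, and its running time bound contains a factor $B^d$. Ours takes polynomial time with $B$ and the weights in binary, and also works without a cap.

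Several related models have been studied. On words, resource-aware games are the energy parity games of Chatterjee and Doyen \cite{CD}, who bound the memory of winning strategies by $ndW$, with $W$ the largest absolute weight. The closely related mean-payoff parity games can be solved in quasi-polynomial time \cite{OpenAI}. One-player energy problems on words, with B\"uchi and parity conditions, are treated in \cite{DFS}. Strategies given by intervals of counter values appear in \cite{Blahoudek,AMNR}, for Markov decision processes. None of these models divides a resource among branches. Such division does occur in branching vector addition systems, whose one-dimensional version with unary updates is solved in \cite{GHLT}, and in alternating one-counter nets on finite words \cite{AN}. The general algorithm of \cite{HS} for nested fixpoints applies to capped extents, but its bound grows with $B$ rather than $\log B$. We know of no earlier bound polynomial in $\log B$ for resource-aware tree automata, even in the B\"uchi case.

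Our proofs borrow from this literature. The upper bound for word games follows the recursion of \cite[Lemma~5]{CD} and its good-for-energy strategies, with the base moves and carry-over of \cite{Cirstea}. What we add there is selection by thresholds alone, starting from the minimal resources, together with the exact count. The recursion over parities for trees is in the style of Zielonka \cite{Zielonka}. Its basic step accelerates cycles found during value iteration, as is done for interval constraints in \cite{SW,LS}. Finally, we solve the qualitative problem by turning it into a contraction. This device is classical for parity games \cite{Jurdzinski} and is used for black-box nested fixpoints in \cite{BlackBox}; we claim no novelty for that step.

After the preliminaries (Section~\ref{sec:prel}), we define threshold strategies and show how to combine them (Section~\ref{sec:thr}). Our contributions are then:
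\begin{enumerate}[noitemsep]
\item optimal strategies with $2n\lceil d/2\rceil$ moves per state for parity tree automata, with or without a cap, and lower bounds in the uncapped case (Theorems~\ref{thm:tree} and~\ref{thm:treelower});
\item a polynomial-time algorithm for these strategies and for extents, which for unbounded $d$ invokes a fixpoint algorithm stated in \cite{LXF} (Theorem~\ref{thm:alg});
\item the exact number of moves for uncapped word games and word automata, and the absence of a bound for tree games (Theorems~\ref{thm:word}, \ref{thm:wordlower} and~\ref{thm:treegame}).
\end{enumerate}
Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries}\label{sec:prel}

\paragraph{Parity Games}
The players are $\exists$ and $\forall$. A player who cannot move loses. An infinite play is won by $\exists$ if the largest parity occurring infinitely often is even. We use two standard facts, valid also on infinite graphs \cite{EJ,Walukiewicz,Zielonka}. First, every position is won by one of the players, and each player has a single memoryless strategy that wins from all of that player's winning positions. Second, the winning region of $\exists$ is the nested fixpoint of her controllable predecessor operator. Here odd parities give least fixpoints, even parities give greatest fixpoints, and the largest parity is outermost.

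\paragraph{Resource-Aware Automata and Games}
We give the model of \cite{Cirstea} in elementary terms, omitting transition labels, which play no role. A \emph{game} has a set $Q$ of $n$ states, a parity map $\Omega:Q\to\{1,\ldots,d\}$, finite offsets $r:Q\to\N$ and a cap $B\in\N\cup\{\infty\}$. We write $Q_p=\Omega^{-1}(p)$; this set may be empty. Each state $q$ has a finite set $\gamma(q)$ of \emph{menus}, and each menu is a finite set of \emph{transitions}. A transition $t:q\to(q_1,\ldots,q_m)$ has an arity $m\ge0$ and a weight $w_t\in\N$ with $w_t\le B$.

A game is an \emph{automaton} if every state has exactly one menu. We speak of \emph{word} games and automata if all arities are at most $1$, and of \emph{tree} games and automata in general.

Only two numbers attached to $t$ will matter: its \emph{cost} $c_t=w_t-r(q)$ and its \emph{capacity} $b_t=B-w_t$. When $B=\infty$, any integer costs can be obtained by taking large offsets, so examples are usually specified by their costs.

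\paragraph{Extents}
A \emph{vector} is a map $x:Q\to\N\cup\{\infty\}$, and a \emph{zero} of $x$ is a state with $x(q)=0$. Vectors are always compared pointwise in the numerical order, which reverses the semiring order of \cite{Cirstea}. For $t$ as above, let
\[
t(x)=\begin{cases}\max\bigl(0,\;c_t+\sum_i x(q_i)\bigr)&\text{if }\sum_i x(q_i)\le b_t,\\ \infty&\text{otherwise,}\end{cases}
\qquad
\Phi(x)(q)=\max_{Y\in\gamma(q)}\ \min_{t\in Y}\ t(x),
\]
where $\max\emptyset=0$ and $\min\emptyset=\infty$. The \emph{extent} $\ext$ is the nested solution of $x=\Phi(x)$ that takes the greatest solution on $Q_p$ for odd $p$ and the least for even $p$, with the largest parity outermost. This is \cite[Definitions~3.6 and~5.4]{Cirstea} for the tropical semiring if $B=\infty$, and for its $B$-bounded variant otherwise.

\paragraph{Resource Games}
The \emph{resource game} is played on \emph{configurations} $(q,s)\in Q\times\N$, which inherit their parities from $Q$. In $(q,s)$, player $\forall$ picks a menu of $q$. Then $\exists$ picks a transition $t:q\to(q_1,\ldots,q_m)$ in this menu, and amounts $s_1,\ldots,s_m\in\N$. Her choice must be \emph{legal}, that is,
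\begin{equation}\label{eq:legal}
s_1+\cdots+s_m\le\min(s-c_t,\;b_t).
\end{equation}
Finally $\forall$ picks the next configuration $(q_i,s_i)$. In particular, a legal transition of arity $0$ wins for $\exists$. We write $\up x=\{(q,s)\in Q\times\N\mid s\ge x(q)\}$.

\begin{proposition}\label{prop:ext}
The winning region of $\exists$ in the resource game is $\up\ext$.
\end{proposition}
\begin{proof}
By \eqref{eq:legal}, the controllable predecessor of $\up x$ is $\up\Phi(x)$. Sets of the form $\up x$ are closed under arbitrary unions and intersections. Hence all approximants in the fixpoint characterisation of the winning region have this form. The order-reversing bijection $x\mapsto\up x$ turns that characterisation into the definition of $\ext$.
\end{proof}

In an automaton, a winning strategy from $(q,s)$ unfolds into an accepting run whose nodes are annotated with amounts satisfying \eqref{eq:legal}. We call this a \emph{winning tree}. The value of a run in \cite{Cirstea} is the amount at the root of its least such annotation. So a winning tree from $(q,\ext(q))$ is an optimal run in the sense of that paper. Fractional amounts would not help, since rounding all amounts down preserves \eqref{eq:legal}.

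\section{Threshold Strategies}\label{sec:thr}

We build strategies in layers. For vectors $x\le y$, the \emph{band} $[x,y)$ is the set $\up x\setminus\up y$.

\begin{definition}[Move]
A \emph{move} consists of a \emph{threshold} $\theta\in\N$, a transition $t:q\to(q_1,\ldots,q_m)$, \emph{allotments} $a_1,\ldots,a_m\in\N$ and, optionally, an index $h$ called the \emph{heir}. Given $s\ge\theta$ resources, it prescribes $t$ with the amounts $s_i=a_i$, except that $s_h=a_h+(s-\theta)$.
\end{definition}

\begin{definition}[Threshold strategy]
A \emph{threshold strategy} for $[x,y)$ assigns a finite set of moves to each menu of each state $q$ with $x(q)<y(q)$. Their transitions belong to that menu. Their thresholds are distinct, lie below $y(q)$, and have minimum $x(q)$. In a configuration $(q,s)$ of the band, the strategy applies the move with the largest threshold not exceeding $s$. The prescribed choice must be legal, and must satisfy $a_i\ge x(q_i)$ for all $i$.

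A \emph{path} is a sequence of configurations of the band in which each $(q,s)$ is followed by some $(q_i,s')$ with $s'\ge s_i$, where $q_i$ and $s_i$ are prescribed for one of the menus of $q$. The strategy is \emph{winning} if all infinite paths satisfy the parity condition. It is \emph{optimal} if it is winning and its band is $[\ext,\infty)$. Its \emph{width} is the largest number of moves assigned to one menu.
\end{definition}

Since paths allow $s'>s_i$, a winning strategy remains winning if unused resources are carried over to the successors. The reduced-memory strategies of \cite{Cirstea} have width at most $2$. We use two ways of combining strategies.

\begin{lemma}[Stacking]\label{lem:stack}
The union of winning threshold strategies for $[x,y)$ and $[y,z)$ is a winning threshold strategy for $[x,z)$.
\end{lemma}
\begin{proof}
On each of the two bands, the union applies the moves given for that band. A path that enters $\up y$ never leaves it. Every infinite path therefore has a suffix that is a path of one of the two strategies.
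\end{proof}

\begin{lemma}[Even parities]\label{lem:even}
Let $p$ be even, and let $x\le y$ agree on states of parity above $p$. Suppose that $\Phi(x)(q)\le x(q)$ for each $q\in Q_p$ with $x(q)<y(q)$. Let $y'$ equal $x$ on $Q_p$ and $y$ elsewhere. Then a winning threshold strategy for $[x,y')$ extends to one for $[x,y)$ by giving one move to each menu of these states $q$.
\end{lemma}
\begin{proof}
In each such menu pick $t$ with $t(x)\le x(q)$. Use the threshold $x(q)$, the allotments $x(q_i)$ and no heir. Parities in $[x,y)$ are at most $p$. An infinite path either visits $Q_p$ infinitely often or eventually stays in $[x,y')$, and in both cases it satisfies the parity condition.
\end{proof}

For lower bounds, call a transition \emph{essential for $q$} if deleting it increases $\ext(q)$. By Proposition~\ref{prop:ext}, every strategy that wins from $(q,\ext(q))$ uses all transitions essential for $q$. A menu containing $k$ of them therefore needs $k$ moves, however the moves are selected.

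\section{Strategies in Resource-Aware Parity Automata}\label{sec:aut}

In this section $\A$ is a tree automaton. The upper bounds hold for arbitrary integer costs and arbitrary capacities in $\N\cup\{\infty\}$, and hence for every $B$.

\subsection{Resource Games with Targets}

Let $0\le p\le d$ and let $y$ be a vector. The game $\R(p,y)$ is the resource game, stopped with a win for $\exists$ on reaching $\up y$, and with a loss for her on reaching any other configuration of parity above $p$. Its winning region is upward closed, and we write it as $\up W_p(y)$. Thus $W_0(y)=y$ and $W_d(\infty)=\ext$. The vector $x=W_p(y)$ has the following properties.
\begin{enumerate}[noitemsep,label=(W\arabic*)]
\item $x\le y$, with equality on parities above $p$. If $x(q)<y(q)$, then $\Phi(x)(q)\le x(q)$.
\item If $x\le y'\le y$, then $W_p(y')=x$.
\item If $[x',y)$ has a winning threshold strategy and $x'=y$ on parities above $p$, then $x\le x'$.
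\end{enumerate}
The last part of (W1) holds because winning strategies stay in $\up x$. For (W2), a play that reaches $\up y'$ can be continued with a winning strategy for $\R(p,y)$. For (W3), the threshold strategy itself wins $\R(p,y)$.

Call $y$ \emph{$p$-stable} if $y(q)\le\Phi(y)(q)$ whenever $\Omega(q)\le p$.

\begin{lemma}\label{lem:zero}
Let $y$ be $p$-stable, with $W_p(y)\ne y$. Then:
\begin{enumerate}[noitemsep]
\item $W_p(y)$ has a zero that is not a zero of $y$;
\item if $p$ is odd, then $W_{p-1}(y)\ne y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $x=W_p(y)$. Choose $q$ with $x(q)<y(q)$, and a winning tree for $\R(p,y)$ from $(q,x(q))$. Call a node \emph{open} if it lies outside $\up y$. The root is open. Every open node $(q',s)$ has an open child, since otherwise $s\ge\Phi(y)(q')\ge y(q')$.

(1) Take an infinite branch of open nodes from the root. Each of its nodes $(q',s)$ satisfies $x(q')\le s<y(q')$. If $x$ had no new zero, all these amounts would be positive. Subtract $1$ from each of them. This preserves \eqref{eq:legal}, because every node on the branch loses one unit together with exactly one of its children. We obtain a winning tree from $(q,x(q)-1)$, a contradiction.

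(2) Some open node has no open proper descendant of parity $p$. Otherwise some branch would see the odd parity $p$ infinitely often. An open child of this node is winning in $\R(p-1,y)$ and lies outside $\up y$.
\end{proof}

\subsection{Strategies for Reaching a Target}

The procedure $\Reach$ in Figure~\ref{fig:alg} lowers a vector until it is $p$-stable. It records the set $D$ of updated states and, for each $q\in D$, the transition $\tau(q)$ last used to update $q$. The \emph{graph of $\tau$} on a set of states has an edge from $q$ to each successor of $\tau(q)$ in that set. Each execution of line~1 begins a \emph{phase}, and each execution of the \textbf{for} loop is a \emph{sweep}. The phase that ends at line~8 is \emph{final}.

\begin{figure}[ht]
\caption{Algorithm for constructing threshold strategies in tree automata}\label{fig:alg}
\smallskip\centering
\fbox{\parbox{0.94\textwidth}{\small
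Procedure $\Reach(p,y)$
\begin{enumerate}[noitemsep,topsep=2pt]
\item $x:=y$; \ $D:=\emptyset$
\item \textbf{for} each transition $t$, with source $q$, \textbf{if} $\Omega(q)\le p$ and $t(x)<x(q)$ \textbf{then}
\item \quad \textbf{if} setting $\tau(q):=t$ would give the graph of $\tau$ on $D\cup\{q\}$ a simple cycle $C$ \textbf{then}
\item \qquad $\Delta:=\min_{u\in C}x(u)$; \ let $x'$ be $x-\Delta$ on $C$ and $x$ elsewhere; \ $y:=x'$; \ \textbf{go to} 1
\item \quad $x(q):=t(x)$; \ $\tau(q):=t$; \ $D:=D\cup\{q\}$
\item \quad \textbf{if} $x(q)=0$ \textbf{then} $\{\,y:=x$; \ \textbf{go to} 1$\,\}$
\item \textbf{if} this sweep changed $x$ \textbf{then go to} 2
\item \textbf{return} $x$
\end{enumerate}
\medskip
Procedure $\Build(p,y)$, for $p\ge1$
\begin{enumerate}[noitemsep,topsep=2pt,start=9]
\item \textbf{if} $p$ is even \textbf{then}
\item \quad let $y'$ be $W_p(y)$ on $Q_p$ and $y$ elsewhere; \ \textbf{return} $\Build(p-1,y')$
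\item $x:=\Reach(p,y)$
\item \textbf{while} $W_{p-1}(x)\ne x$ \textbf{do}
\item \quad $x:=\Build(p-1,x)$; \ $x:=\Reach(p,x)$
\item \textbf{return} $x$
\end{enumerate}}}
\end{figure}

\begin{proposition}\label{prop:reach}
$\Reach(p,y)$ returns, after at most $(n+1)^2$ sweeps, a $p$-stable vector $x\le y$ that agrees with $y$ on parities above $p$. It yields a winning threshold strategy for $[x,y)$. The final phase contributes at most one move per state. Every other phase contributes at most two moves per state and creates a new zero. A phase contributes moves only at states whose values it lowers.
\end{proposition}
\begin{proof}
Consider a phase that starts from $y$. Throughout the phase we have $D=\{q\mid x(q)<y(q)\}$, the graph of $\tau$ on $D$ is acyclic, and $\tau(q)(x)\le x(q)$ for $q\in D$. When the phase ends, give each $q\in D$ the move with threshold $x(q)$, transition $\tau(q)$, allotments $x(q_i)$ and no heir. This is a threshold strategy for $[x,y)$. By acyclicity it has no infinite path.

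Suppose that the phase ends at line~4. We must also cover the band $[x',x)$. The cycle $C$ passes through $q$, so write it as $u_0,\ldots,u_\ell$ with $u_0=u_\ell=q$. Let $t_0=t$, and let $t_j=\tau(u_j)$ for $0<j<\ell$. All values $t_j(x)$ are finite, and hence so are all $x(u_j)$. The latter are also positive: for $q$ because $x(q)>t(x)$, and for the other states because of line~6. Thus $0<\Delta<\infty$, and $x'$ has a new zero.

Let $\Sigma_j$ be the sum of $x$ over the successors of $t_j$, counted with multiplicity. Let $\delta_0=1$, and $\delta_j=0$ for $j>0$. Then
\[
\Sigma_j\le b_{t_j}\qquad\text{and}\qquad c_{t_j}+\Sigma_j+\delta_j\le x(u_j).
\]
Give $u_j$ a move with threshold $x'(u_j)$ and transition $t_j$. Its heir is one occurrence of $u_{j+1}$, with allotment $x'(u_{j+1})+\delta_j$. Every other successor is allotted its value under $x$.

With $s=x'(u_j)+\sigma$ resources, where $0\le\sigma<\Delta$, this move hands out $\Sigma_j-\Delta+\delta_j+\sigma$ in total. The total is at most $\Sigma_j$ and at most $s-c_{t_j}$, so the move is legal. All successors except the heir leave the band $[x',x)$. Along heirs, the surplus $\sigma$ never decreases, and it increases on every passage through $u_0$. Hence there is no infinite path. Lemma~\ref{lem:stack} combines the layers of all phases.

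The returned vector is $p$-stable because the last sweep changes nothing. Every non-final phase creates a zero, so there are at most $n+1$ phases. To count sweeps within a phase, suppose that $q$ was last updated in sweep $j\ge2$. The transition $\tau(q)$ was also examined in sweep $j-1$, and its value must have dropped since. So one of its successors lies in $D$ and was last updated in sweep $j-1$ or later. An update in sweep $n+1$ would thus give a path with $n$ edges in the acyclic graph of $\tau$, which is impossible.
\end{proof}

\subsection{Optimal Strategies}

\begin{theorem}\label{thm:tree}
Every tree automaton with $n$ states, parities in $\{1,\ldots,d\}$ and any cap $B\in\N\cup\{\infty\}$ has an optimal threshold strategy of width at most $2n\lceil d/2\rceil$.
\end{theorem}
\begin{proof}
We show by induction on $p$ that $\Build(p,y)$ returns $W_p(y)$ and yields a winning threshold strategy for $[W_p(y),y)$. The call $\Build(d,\infty)$ then gives an optimal strategy.

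Let $p$ be even, and put $x=W_p(y)$. By (W2), $x=W_p(y')\le W_{p-1}(y')$. Conversely, a winning tree for $\R(p,y)$ stays in $\up x$, so its nodes of parity $p$ lie in $\up y'$. Cutting it on entry to $\up y'$ gives a winning tree for $\R(p-1,y')$. Hence $W_{p-1}(y')=x$, and the recursive call yields a winning strategy for $[x,y')$. By (W1) and Lemma~\ref{lem:even}, this extends to $[x,y)$.

Let $p$ be odd, and stack the strategies obtained at lines~11 and~13. By (W3), $W_p(y)\le x\le y$ throughout. At every test of line~12, the vector $x$ is $p$-stable, and so also $(p-1)$-stable. By Lemma~\ref{lem:zero}(1), each call to $\Build$ at line~13 creates a new zero. The loop therefore terminates; for $p=1$ it is never entered. On exit, Lemma~\ref{lem:zero}(2) gives $W_p(x)=x$, and (W2) gives $x=W_p(y)$.

It remains to count moves. The current vector only decreases during $\Build(d,\infty)$, so each state becomes a zero at most once. Let $L$ be the number of calls to $\Build$ made at line~13. Their first arguments are even and below $d$, which leaves $\lceil d/2\rceil-1$ values. Calls with the same first argument are not nested in one another, and each creates a zero. Hence
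\[
L\le n(\lceil d/2\rceil-1).
\]
Each of these calls, as well as the initial call, opens with one execution of line~11, directly or through line~10. Together with the $L$ calls at line~13, there are $2L+1$ calls to $\Reach$.

Fix a state $q$. Lemma~\ref{lem:even} adds a move at $q$ only in a call $\Build(p,\cdot)$ with $p=\Omega(q)$. Charge that move to the opening call $\Reach(p-1,\cdot)$, which itself adds no move at $q$. Then Lemma~\ref{lem:even} and the final phases together add at most $2L+1$ moves at $q$.

There are at most $n$ non-final phases in total, and each adds at most two moves at $q$. If fewer than $n$ of them add a move at $q$, then $q$ has at most $2L+2n-1$ moves. Otherwise the last of them leaves the all-zero vector, and belongs to a call $\Reach(p,\cdot)$ with $p\ge\Omega(q)$. That call carries no charge, and its final phase adds nothing. In either case $q$ has at most $2L+2n\le2n\lceil d/2\rceil$ moves.
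\end{proof}

\subsection{Lower Bounds}

If all parities are $1$, then $\ext$ is the greatest fixpoint of $\Phi$. In that case $x\le\Phi(x)$ implies $x\le\ext$, which gives a simple way to show that a transition is essential.

\begin{theorem}\label{thm:treelower}
The following hold for automata with $B=\infty$ and arities at most $2$.
\begin{enumerate}[noitemsep]
\item For every $n\ge1$, there is an automaton with $n$ states, all of parity $1$, in which one state $u$ has $2n$ transitions essential for $u$.
\item For all $k,m\ge1$, there is an automaton with $4k+2m+3$ states and parities at most $2k+1$, in which one state has $km$ transitions essential for a common initial state.
\end{enumerate}
Hence Theorem~\ref{thm:tree} is exact for $d\le2$, and tight up to a constant factor for $d\le n$.
\end{theorem}
\begin{proof}
(1) The states are $u,z_1,\ldots,z_{n-1}$. The only transition of $z_j$ is $z_j\to(u,u)$, with cost $-8j$. Write $a^+=\max(a,0)$. For $v\in\N\cup\{\infty\}$, let $x_v(u)=v$ and $x_v(z_j)=2(v-4j)^+$. These are exactly the vectors that satisfy the equations of the states $z_j$. The transitions of $u$ are as follows, for $1\le j<n$.
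\begin{center}
\begin{tabular}{l|c|c|c}
transition $t$ & cost & $t(x_v)$ & $t(x_v)<v$ exactly when\\\hline
$u\to(u,u)$ & $-2$ & $(2v-2)^+$ & $v=1$\\
$u\to(z_j,z_j)$ & $4j-3$ & $4j-3+4(v-4j)^+$ & $4j-2\le v\le4j$\\
$u\to(z_j)$ & $4j-2$ & $4j-2+2(v-4j)^+$ & $4j-1\le v\le4j+1$\\
$u\to()$ & $4n-3$ & $4n-3$ & $4n-2\le v\le\infty$
\end{tabular}
\end{center}
The last column covers every $v>0$, so $\ext(u)=0$. The values $v=1$, $4j-2$, $4j+1$ and $\infty$ are each covered by just one transition, in rows one to four respectively. After deleting that transition we have $x_v\le\Phi(x_v)$, and so $\ext(u)\ge v>0$.

\smallskip
(2) Let $\ell=k+m$ and $M=2^\ell>km$. For $1\le i\le k$ and $1\le j\le m$, put
\[
c_{ij}=kj-i,\qquad N_{ij}=c_{ij}+Mj.
\]
The numbers $c_{ij}$ are distinct and lie in $[0,M)$. Moreover, $c_{i'j'}<c_{ij}$ exactly when $j'<j$, or $j'=j$ and $i'>i$.

The states are $u$, the states $e_i$, $o_i$ and $z_j$, and two chains $f_1,\ldots,f_{k+1}$ and $g_0,\ldots,g_\ell$. We set $\Omega(e_i)=2i$, $\Omega(o_i)=2i-1$ and $\Omega(f_{k+1})=2k+1$. All other parities are $1$. The following transitions have cost $0$, where $0\le a<\ell$:
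\[
f_i\to(e_i,f_{i+1}),\quad e_i\to(u),\quad f_{k+1}\to(g_0),\quad o_i\to(g_0),\quad g_a\to(g_{a+1},g_{a+1}).
\]
The remaining transitions are
\begin{align*}
&z_j\to(f_1)\ \text{ with cost }-\textstyle\sum_iN_{ij}-M(j+1), && g_\ell\to(z_j)\ \text{ with cost }j,\\
&t_{ij}:u\to(o_i,z_j)\ \text{ with cost }c_{ij}, && g_\ell\to()\ \text{ with cost }m+1.
\end{align*}
A \emph{round} runs from one state $z_j$ to the next such state, and $j$ is its \emph{index}.

Player $\exists$ wins from every $(z_j,0)$, as follows. She gives $N_{ij}$ to each $e_i$ and $M(j+1)$ to $f_{k+1}$. After $e_i$ she plays $t_{ij}$, giving $Mj$ to $o_i$ and $0$ to $z_j$. She halves her resources along the chain $g_0,\ldots,g_\ell$. She thus returns from $o_i$ to $(z_j,0)$. From $f_{k+1}$ she reaches $(z_{j+1},0)$, or terminates if $j=m$. A play visits $f_{k+1}$ at most $m$ times, and all other rounds have even maximal parity. So $\ext(z_1)=0$.

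Now delete $t_{i_0j_0}$. We show that $\forall$ wins from $(z_1,0)$. He ensures that every round starts in a configuration $(z_j,s)$ satisfying
\begin{equation}\label{eq:inv}
(j<j_0\text{ and }s<M)\qquad\text{or}\qquad(j=j_0\text{ and }s=0).
\end{equation}
In the chain $g_0,\ldots,g_\ell$ he always picks a child with the smaller amount. Suppose that $g_0$ is entered with less than $M(h+1)$, where $h\le j_0$. Then $g_\ell$ is reached with at most $h$. So $\exists$ cannot terminate. She is either stuck, or reaches $(z_{j'},s')$ with $j'+s'\le h$, which satisfies \eqref{eq:inv}.

From $(z_j,s)$, player $\forall$ walks along $f_1,f_2,\ldots$ He turns to the first $e_i$ that receives less than $N_{ij}$, or, when $(i,j)=(i_0,j_0)$, at most $N_{ij}$. If there is no such $e_i$, then by \eqref{eq:inv} the state $f_{k+1}$ receives less than $M(j_0+1)$. In that case the round sees parity $2k+1$ and preserves \eqref{eq:inv}.

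Otherwise the play reaches $u$, where $\exists$ is stuck or plays some $t_{i'j'}$. If $o_{i'}$ receives less than $Mj$, then $\forall$ moves there, and the index drops. If $o_{i'}$ receives at least $Mj$, then $c_{i'j'}\le c_{ij}$. Equality would require exactly $N_{ij}$ resources in $u$, and hence $(i',j')=(i,j)=(i_0,j_0)$. That transition was deleted, so two cases remain.
\begin{itemize}[noitemsep]
\item If $j'<j$, then $\forall$ moves to $z_{j'}$, which receives at most $c_{ij}<M$. The index drops.
\item If $j'=j$ and $i'>i$, then he moves to $o_{i'}$, which receives less than $M(j+1)$. The index does not rise, and the maximal parity of the round is $2i'-1$.
\end{itemize}
All these cases preserve \eqref{eq:inv}. If an infinite play sees $2k+1$ only finitely often, its index is eventually constant, and all later rounds have odd maximal parity. So $\forall$ wins, and every $t_{ij}$ is essential for $z_1$.

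For the last assertion, let $n\ge12$ and $3\le d\le n$. Take $m=\lfloor n/8\rfloor$ and $k=\min(m,\lfloor(d-1)/2\rfloor)$. The automaton in (2) then has at most $n$ states, and $km$ is at least a constant multiple of $nd$. Part (1) covers the remaining cases.
\end{proof}

\begin{remark}
In (1), termination can be replaced by a transition to a new state of parity $2$ with a loop of cost $0$. For $n=2$ this gives a three-state B\"uchi automaton in which every optimal run from $u$ uses four transitions of $u$. So the two-move extension to trees sketched in \cite[Section~4.3]{Cirstea} fails, even if resources are divided into rational amounts.
\end{remark}

\subsection{Computing Extents and Strategies}

Lemma~\ref{lem:zero} implies that the extent is determined by its zeros.

\begin{proposition}\label{prop:zeros}
Let $y$ be $0$ on the zeros of $\ext$ and $\infty$ elsewhere. Then $\Reach(d,y)=\ext$.
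\end{proposition}
\begin{proof}
Let $x=\Reach(d,y)$. By (W2) and (W3), $\ext=W_d(y)\le x\le y$, and so $W_d(x)=\ext$. The vector $x$ is $d$-stable and has all the zeros of $\ext$. By Lemma~\ref{lem:zero}(1), it equals $\ext$.
\end{proof}

We find the zeros through a game whose positions carry no resources.

\begin{definition}[Zero game]
A set $U\subseteq Q\times\{1,\ldots,d\}$ is \emph{sufficient for $q$} if there is a finite tree of configurations, with root $(q,0)$, of the following kind. The root makes a legal choice. Every other node either makes a legal choice or is \emph{cut off}. If a node with state $z$ is cut off, and $p$ is the largest parity among its proper ancestors, then $(z,p)\in U$.

In the game $\Z$, from a state $q$, player $\exists$ picks a set $U$ sufficient for $q$, and $\forall$ picks $(z,p)\in U$. The play sees the parity $p$ and continues from $z$.
\end{definition}

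\begin{proposition}\label{prop:zerogame}
Sufficiency can be decided in polynomial time. Player $\exists$ wins $\Z$ from $q$ if and only if $\ext(q)=0$.
\end{proposition}
\begin{proof}
We first bound the numbers that occur in $\Reach(p,y)$. Let $a$ be the largest arity, and let $H\ge1$ bound the absolute costs and the finite entries of $y$. The largest finite entry of the current vector can grow only when an infinite entry becomes finite, which happens at most $n$ times. All finite entries are therefore at most
\begin{equation}\label{eq:size}
H(a+1)^n,
\end{equation}
and $\Reach$ runs in polynomial time.

Consider the automaton on $Q\times\{0,\ldots,d\}$ that copies $\A$, passing from $(q,p)$ to the successors $(q_i,\max(p,\Omega(q)))$. Give all its states parity $1$. Let $y$ be $0$ on $U$ and $\infty$ elsewhere. By K\"onig's lemma, $U$ is sufficient for $q$ exactly when the state $(q,0)$ of this automaton is a zero of $W_1(y)$. The proof of Theorem~\ref{thm:tree} shows that $W_1(y)=\Reach(1,y)$. This proves the first claim.

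Suppose that $\exists$ wins $\Z$ from $q$. Concatenate the finite trees that witness her choices, lowering the amount at each cut-off node to $0$. Every infinite branch crosses infinitely many of these trees and corresponds to a play won by her. We obtain a winning tree from $(q,0)$.

Conversely, take a winning tree from $(q,0)$. The pointwise minimum of all legal annotations of the underlying run is again legal, so we may assume that the annotation is the least one. Then every infinite branch has infinitely many nodes with amount $0$. Otherwise we could subtract $1$ along a tail of the branch and preserve \eqref{eq:legal}.

Starting from any node with amount $0$, cut off each branch at its next node with amount $0$. By K\"onig's lemma the resulting tree is finite. In $\Z$, player $\exists$ offers exactly the pairs $(z,p)$ arising from its cut-off nodes. She then continues from a cut-off node that matches the answer of $\forall$. An infinite play follows a branch of the winning tree, and so she wins it.
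\end{proof}

When $d$ is not fixed, we solve $\Z$ using the following recent result. Polynomial-time algorithms of this kind stem from a search procedure of OpenAI, which Fearnley applied to general contractions; see \cite{Comin} for an account.

\begin{theorem}[{\cite[Lemma~4]{LXF}}]\label{thm:cited}
Let $T:[-1,1]^n\to[-1,1]^n$ be nonexpansive in the maximum norm, and given by a dyadic evaluation oracle. A dyadic point $v$ with $\|T(v)-v\|_\infty\le2^{-k}$ can be found in bit time polynomial in $n$ and $k$, including the lengths of all queries and answers.
\end{theorem}

\begin{theorem}\label{thm:alg}
Let $\A$ be a tree automaton, with weights, offsets and $B$ in binary, or with $B=\infty$. Its extent, and an optimal threshold strategy of width at most $2n\lceil d/2\rceil$, can be computed in time polynomial in $d$ and the size of $\A$. The algorithm uses Theorem~\ref{thm:cited}; for each fixed $d$, polynomial time is achieved without it.
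\end{theorem}
\begin{proof}
We first solve $\Z$. Let $K$ be the least power of two above $n$. Put $\rho_p=(-1)^pK^{p-d}$ and $\varepsilon=K^{-d-2}/4$. Define a map $T$ on $[-1,1]^Q$ by
\[
T(v)(q)=\max_{U\text{ sufficient for }q}\ \ \min_{(z,p)\in U}\ \bigl(\varepsilon\rho_p+(1-\varepsilon)v(z)\bigr),
\]
where now $\max\emptyset=-1$ and $\min\emptyset=1$. This is a contraction with factor $1-\varepsilon$; let $v^*$ be its fixpoint. To evaluate $T$, sort the pairs $(z,p)$ by decreasing value of the bracket. Supersets of sufficient sets are sufficient, so it is enough to try the $nd+1$ prefixes of this list. Thus $T$ can be evaluated exactly at dyadic points in polynomial time.

Suppose that $\exists$ wins $\Z$ from $q$. Let her follow a memoryless winning strategy. Let $\forall$ answer each $U$ with a fixed pair that minimises the bracket at $v^*$. Every step of the resulting play, from $q'$ to $z$ with parity $p$, satisfies
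\begin{equation}\label{eq:step}
v^*(q')\ \ge\ \varepsilon\rho_p+(1-\varepsilon)v^*(z)\ \ge\ v^*(z)-2\varepsilon.
\end{equation}
The play either stops at a state where $v^*=1$, or repeats a cycle of at most $n$ steps with even maximal parity. In the second case, summing the first inequality of \eqref{eq:step} around the cycle gives $\sum v^*\ge\sum\rho_p\ge K^{-d}$. In both cases, a state with $v^*\ge K^{-d-1}$ is reached within $n$ steps. Therefore
\[
v^*(q)\ge K^{-d-1}-2n\varepsilon>\varepsilon.
\]
If $\forall$ wins from $q$, let him follow a memoryless winning strategy, and let $\exists$ pick maximising sets. The same argument with reversed inequalities gives $v^*(q)<-\varepsilon$.

Any $v$ with $\|T(v)-v\|_\infty\le\varepsilon^2$ lies within $\varepsilon$ of $v^*$, so its signs identify the winners. Theorem~\ref{thm:cited} finds such a $v$ in polynomial time. For fixed $d$, it suffices to iterate $T$ from the origin $O(\varepsilon^{-1}\log\varepsilon^{-1})$ times. Propositions~\ref{prop:zerogame} and~\ref{prop:zeros} now give $\ext$.

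The same method computes $W_p(y)$. Indeed, this is the extent of the automaton obtained by deleting all transitions from states of parity above $p$, and adding $q\to()$ with cost $y(q)$ wherever $y(q)$ is finite. Finally, $\Build(d,\infty)$ makes $O(nd)$ calls to $\Reach$ and computes $O(nd)$ vectors $W_p(y)$. By \eqref{eq:size}, each of these adds only polynomially many bits to the entries of the current vector.
\end{proof}

In the B\"uchi case, once extents are known, the strategy comes from a single call to $\Reach$. This takes $O(n^2|\A|)$ arithmetic operations, independently of $B$, where $|\A|$ counts states, transitions and successors.

\section{Strategies in Resource-Aware Parity Games}\label{sec:games}

Throughout this section $B=\infty$, except in Remark~\ref{rem:cap}, which shows why this is needed.

\subsection{Optimal Strategies in Word Games}

Fix a word game. For disjoint sets $S,T\subseteq Q$, let $\R(S,T)$ be the resource game played in $S$. It stops with a win for $\exists$ on entering $T$, and with a loss for her on leaving $S\cup T$. Call $(S,T)$ \emph{viable} if for every $q\in S$ she wins from some $(q,s)$. In that case let $e(q)$ be the least such $s$, and put $e=0$ on $T$.

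The next lemma provides a good-for-energy strategy in the sense of \cite{CD} that works from the least possible resources.

\begin{lemma}[Base moves]\label{lem:base}
Let $(S,T)$ be viable and let $K\in\N$. Let $x$ be a vector with $x=e+K$ on $S$ and $x\le K$ on $T$. Then $\Phi(x)\le x$ on $S$. Moreover, if $x'\ge x$ is finite on $S$ and equals $x$ elsewhere, then $[x,x')$ has a winning threshold strategy of width at most $1$.
\end{lemma}
\begin{proof}
Let $q\in S$. Define the \emph{slack} of $t:q\to(q')$, where $q'\in S\cup T$, as $e(q)-c_t-e(q')$. Define the slack of $t:q\to()$ as $e(q)-c_t$. Consider the finite parity game on $S$ in which $\forall$ picks a menu and $\exists$ picks a transition with non-negative slack. She wins at once if the transition has arity $0$, enters $T$, or has positive slack.

She wins this game from every $q\in S$, by copying a winning strategy for $\R(S,T)$ from $(q,e(q))$. Such a strategy passes on an amount between $e(q')$ and $e(q)-c_t$. So the slack is non-negative, and if it is zero then the next configuration is $(q',e(q'))$.

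Fix a memoryless strategy that wins the finite game from all of $S$. Turn each of its choices $t$, at a state $q$ with $x(q)<x'(q)$, into a move with threshold $x(q)$. If $t$ has a successor $q'$, make it the heir, with allotment $x(q)-c_t$. Non-negative slack gives $t(x)\le x(q)$ for every choice of the memoryless strategy. This proves the first claim, and shows that the moves form a threshold strategy.

Along a path, the surplus $s-x(q)$ grows at each step by at least the slack. The surplus is bounded in $[x,x')$. Hence an infinite path eventually uses only transitions of slack zero. From then on it is a play of the finite game that conforms to the winning strategy.
\end{proof}

We first build strategies that may start with more resources than necessary.

\begin{proposition}\label{prop:high}
Let $(S,T)$ be viable, with all parities in $S$ at most $p$, where $p\ge1$. Let $y$ be finite exactly on $T$, and let $K\in\N$. There is a vector $x$, equal to $y$ outside $S$ and with $K\le x<\infty$ on $S$, such that $[x,y)$ has a winning threshold strategy of width at most $\lfloor p/2\rfloor+1$. For a word automaton, the same holds with width at most $2$.
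\end{proposition}
\begin{proof}
The case $S=\emptyset$ is trivial, and we may assume $K\ge y$ on $T$. We make two observations.

First, let $S'\subseteq S$. Then $(S\setminus S',T\cup S')$ is viable. If the conclusion holds for $(S',T)$ and for $(S\setminus S',T\cup S')$, we can apply it to these pairs in turn and stack the results. The two strategies have moves at different states, so the width does not grow.

Second, call $q\in S$ an \emph{exit} if each of its menus contains a transition that has arity $0$ or enters $T$. The conclusion then holds for $(\{q\},T)$ with width at most $1$. Use these transitions, with allotments given by $y$ and a sufficiently large threshold.

We prove the bound for games by induction on $p$ and, for fixed $p$, on $|S|$.

\emph{Even $p$.} Let $x$ be $e+K$ on $S$ and $y$ elsewhere. Put $S_p=S\cap Q_p$, and let $y'$ be $x$ on $S_p$ and $y$ elsewhere. Apply the induction hypothesis for $p-1$ to $(S\setminus S_p,T\cup S_p)$ and $y'$, with the constant $\max_{q\in S}x(q)$. This gives $x'\ge x$ and a winning strategy for $[x',y')$ of width at most $p/2$. Stack it with the base moves for $[x,x')$ from Lemma~\ref{lem:base}. Then apply Lemma~\ref{lem:even}, which adds moves only in $S_p$, where there were none. The width is at most $p/2+1$.

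\emph{Odd $p$.} Fix a winning strategy for $\R(S,T)$ from some configuration. Some finite conforming play ends in a state $q\in S$ after which no conforming continuation visits $S\cap Q_p$. Otherwise $\forall$ could force $p$ to occur infinitely often. Let $S'$ be the set of states of $S$ that these continuations visit afterwards. If $S'=\emptyset$, then $q$ is an exit. If not, then $(S',T)$ is viable and its parities are at most $p-1$, so the induction hypothesis applies to it. In both cases, the first observation and induction on $|S|$ finish the proof.

\emph{Automata.} We use induction on $|S|$. A winning strategy from a given configuration now determines a single play. If this play is finite, its last state in $S$ is an exit. Otherwise let $S'$ be the set of states that it visits infinitely often. The largest parity in $S'$ is even. Relabel the states of that parity with $2$, and all other states with $1$. Suffixes of the play show that $(S',T)$ is viable after relabelling. The case $p=2$ gives a strategy of width at most $2$. Its infinite paths stay in $S'$ and see the largest parity of $S'$ infinitely often, so it is also winning for the original parities. The first observation again finishes the proof.
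\end{proof}

\begin{theorem}\label{thm:word}
Let $B=\infty$. Every word game with parities in $\{1,\ldots,d\}$ has an optimal threshold strategy of width at most $\lceil d/2\rceil+1$. Every word automaton has one of width at most $3$.
\end{theorem}
\begin{proof}
Let $S=\{q\mid\ext(q)<\infty\}$. By Proposition~\ref{prop:ext}, the pair $(S,\emptyset)$ is viable, with $e=\ext$ on $S$. For even $d$, the construction in the even case above, with $K=0$, has $x=\ext$ and width at most $d/2+1$. For odd $d$, and for the claim about automata, apply Proposition~\ref{prop:high} with $K\ge\ext$ on $S$. This covers a band $[x',\infty)$ with $x'\ge\ext$. Lemma~\ref{lem:base} covers $[\ext,x')$ with one more move per menu.
\end{proof}

For $d=2$ we recover the two-move bound of \cite{Cirstea}.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:wordlower}
For every $d\ge2$, there is a word game with $B=\infty$ and parities in $\{1,\ldots,d\}$ in which one menu of a state $u$ has $\lceil d/2\rceil+1$ transitions essential for $u$. For $d\in\{2,3\}$, this game is an automaton.
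\end{theorem}
\begin{proof}
Let $k=\lfloor d/2\rfloor$. The states are $u$, of parity $1$, and for $1\le i\le k$ the states $e_i$ and $o_i$, of parities $2i$ and $2i-1$.
\begin{itemize}[noitemsep]
\item The only menu of $u$ contains $t_0:u\to(e_1)$ and $t_i:u\to(o_i)$ for $1\le i\le k$, all of cost $1$.
\item Each $e_i$ returns to $u$ at cost $0$.
\item Each $o_i$ has a menu whose only transition returns to $u$ at cost $-2$. For $i<k$ it has a second menu, whose only transition goes to $e_{i+1}$ at cost $0$.
\item If $d$ is odd, we add a state $o_{k+1}$ of parity $d$, which returns to $u$ at cost $-1$. We also add $t_{k+1}:u\to(o_{k+1})$, of cost $0$, to the menu of $u$.
\end{itemize}
For $k=1$ this is an automaton. A round from $u$ to $u$ that begins with $t_i$ is of one of two kinds. A \emph{gain}, possible if $i\ge1$, adds one unit and has maximal parity $2i-1$. A \emph{loss}, possible if $i<k$, removes one unit and has maximal parity $2i+2$. When both are possible, $\forall$ chooses.

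Let $\exists$ play $t_{k+1-s}$ in $(u,s)$ and keep all her resources. She starts with $s=1$ if $d$ is even, and with $s=0$ if $d$ is odd. After the first round, her level in $u$ stays in $\{1,\ldots,k+1\}$. Let $s\le k$ be the lowest level that occurs infinitely often, and put $i=k+1-s$. Eventually all rounds from level $s$ are gains, of parity $2i-1$. Rounds from higher levels have parity at most $2i$, and each descent to level $s$ has parity exactly $2i$. So she wins. Thus $\ext(u)\le1$, and $\ext(u)=0$ for odd $d$.

Now delete $t_i$, where $0\le i\le k$. Let $\forall$ answer $t_j$ with a loss if $j<i$, and with a gain if $j>i$. Losses then have parity at most $2i$, and gains have odd parity above $2i$. Infinitely many gains violate the parity condition, and finitely many exhaust the resources. Hence $\ext(u)$ becomes $\infty$. Finally, for odd $d$, deleting $t_{k+1}$ leaves no legal choice in $(u,0)$.
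\end{proof}

\begin{example}
For $d=3$, the construction gives a four-state word automaton. An optimal run from $u$ needs $t_2$ to obtain its first unit, $t_1$ to keep gaining units without seeing parity $3$, and $t_0$ to see parity $2$. So the two-move extension to parity automata sketched in \cite[Section~4.3]{Cirstea} fails already on words.
\end{example}

\begin{remark}\label{rem:cap}
The strategies of Theorem~\ref{thm:word} use heirs only in finite bands, so they hand out bounded amounts. They therefore remain legal and optimal for all sufficiently large finite $B$. A binding cap, however, changes the answer.

Take states $u,z_1,\ldots,z_B$ of parity $1$, with $r(u)=0$ and $r(z_j)=B$. Let $u\to()$ have weight $B$, let $u\to(z_j)$ have weight $j-1$, and let $z_j\to(u)$ have weight $B-j$. The equation for $z_j$ gives $x(z_j)=0$ if $x(u)\le j$, and $x(z_j)=\infty$ otherwise. So the value $x(u)=j$ is improved by $u\to(z_j)$ alone, and values above $B$ by $u\to()$ alone. As in Theorem~\ref{thm:treelower}(1), all $B+1$ transitions of $u$ are essential.

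The resource game for automata in \cite{Cirstea} has no cap, and the two-move theorem there has to be read in the same way. Theorem~\ref{thm:tree} covers automata with a binding cap.
\end{remark}

If a game has both menus and branching transitions, the number of states no longer limits the number of moves.

\begin{theorem}\label{thm:treegame}
For every $N\ge1$, there is a tree game with $B=\infty$, two states of parity $1$, $N+1$ menus and arities at most $2N$, in which one menu of a state $u$ has $N+1$ transitions essential for $u$.
\end{theorem}
\begin{proof}
Let $g(v)=v(2N-v)$, which is strictly increasing on $\{0,\ldots,N\}$. The states are $u$ and $z$. The only menu of $u$ contains $t_0,\ldots,t_N$, where $t_i$ has cost $i^2$ and $2(N-i)$ successors, all equal to $z$. If $x(z)=v\le N$, then
\[
t_i(x)=g(v)+(v-i)^2.
\]
The state $z$ has menus $Y_1,\ldots,Y_N$. The menu $Y_i$ contains $z\to()$ with cost $i$, and $z\to(u)$ with cost $i-1-g(i)$.

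Let $v=\ext(z)$. Then $v\le N$ and $\ext(u)=g(v)$. Suppose that $v\ge1$. A menu $Y_i$ with $i<v$ has value at most $v-1$, by its first transition. A menu with $i\ge v$ has value at most $v-1$ by its second transition, since $g(i)-g(v)\ge i-v$. This contradicts $\Phi(\ext)(z)=v$. Hence $\ext(u)=0$.

After deleting $t_i$, the vector with $x(z)=i$ and $x(u)=g(i)+1$ satisfies $x\le\Phi(x)$. At $z$ this is trivial for $i=0$, and is witnessed by $Y_i$ otherwise. So $\ext(u)$ becomes positive.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We extended the two-move theorem of \cite{Cirstea} to parity conditions and to tree automata, where in both cases more moves are required. With uncapped resources on words, automata need at most three moves and games at most $\lceil d/2\rceil+1$, and both bounds are attained. Tree automata need $\Theta(nd)$ moves in the worst case when $d\le n$, and their optimal strategies can be synthesised in polynomial time.

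Three questions remain. We have not determined the exact constant for tree automata with $d\ge3$. Our lower bound for tree games uses growing arities and numbers of menus, and leaves open how many thresholds are needed in terms of the full size of the game. Finally, our algorithm covers automata only, because the proof of Lemma~\ref{lem:zero} does not survive a choice of menus by $\forall$.

\end{document}
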